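# The cost of operator tails in incoherent learning of quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits that map single-qubit operators to few-qubit operators can be learned from product inputs and single-qubit measurements. Physical dynamics are local only up to tails, and Jerbi et al. stated that tails of norm $\alpha$ add only $\alpha$ to the Hilbert–Schmidt cost. We show that this is false. Consider a learner on a line of $n$ qubits that uses adaptively chosen constant-depth preparations and measurements, without ancillas or feed-forward within a shot. With $n\le T\le e^{cn}$ calls, it incurs cost $\Omega(\min\{1,n\alpha^2/\log T\})$ on one of two known linear-size circuits. For polynomial-size targets and $T\ge\mathrm{poly}(n,1/\alpha)$, we match this rate in two cases: approximately $O(\log n)$-local unitaries with $n\alpha^2\le1/24$, and, for every $\alpha$, unitaries locally $\alpha$-close to a circuit of the learner's depth. For polynomial-size targets with Lieb–Robinson-type tails on a line, polynomially many calls suffice exactly when the tails decay exponentially. Our upper bounds concern sample complexity only.

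## I. Introduction

An unknown quantum evolution can rarely be connected coherently to a quantum computer. More often one prepares simple states, applies the evolution, makes simple measurements, and fits a model to the classical record. Jerbi et al. [1] studied this *incoherent* setting. They showed that deep measurements learn every polynomial-size circuit from polynomially many calls. Pauli shadows [2] already suffice when the circuit maps single-qubit operators to $O(\log n)$-local ones.

Exact locality is an idealization, so it matters how far the second result extends. Theorem B.3 of Ref. [1] states that tails of operator norm $\alpha$ still allow cost $\epsilon+\alpha$ with polynomially many calls. Later work learned shallow circuits in polynomial time [3], treated circuits with many-qubit gates by truncating evolved observables [4], and learned circuits of bounded size or unitaries of low Pauli degree with general measurements [5, 6]. To our knowledge, the error that tails force on a shallow learner has not been determined.

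We show that this error is governed by $n\alpha^2/\log T$, where $T$ is the number of calls. In particular, tails of size $n^{-1/3}$ force constant cost on every constant-depth learner that makes polynomially many calls, in the model of Section II. This contradicts Theorem B.3 of Ref. [1]. In the other direction, truncating the tails gives cost $O(n\alpha^2)$. We give two algorithms that gain the remaining factor $\log T$. One applies when $n\alpha^2\le1/24$, and the other applies to perturbed constant-depth circuits for every $\alpha$.

The closest lower bounds hide a relative phase between two branches that the measurement can tell apart. Ref. [1] does this with GHZ-like unitaries against random Pauli experiments. Its extension to adaptive experiments has a gap, and we show that the family used there is learnable from $O(\log n)$ adaptive calls. For states, Gupta, He and O'Donnell [7] hide coherence from all product measurements. Du et al. [8] hide it from all sufficiently shallow measurements, using states that are not known to be efficiently preparable.

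We borrow from these works the idea of multiplying small losses of coherence over disjoint light cones. Our problem has two further requirements. The phase must be hidden for every input the learner can prepare, and the target must be an efficient circuit that barely moves any single-qubit operator.

## II. Background

Let $\tau=2^{-n}\mathrm{Tr}$, $\langle X,Y\rangle=\tau(X^\dagger Y)$ and $\|X\|_2^2=\langle X,X\rangle$. The operator norm is $\|X\|$, and logarithms are natural. The Hilbert–Schmidt cost of a hypothesis $V$ for a target $U$ is
$$C(U,V)=1-|\tau(V^\dagger U)|^2 .$$

The qubits lie on a line. A *depth-$d$ circuit* consists of $d$ layers of nearest-neighbour two-qubit gates, with single-qubit gates free. A *depth-$d$ experiment* applies a depth-$d$ circuit to $|0^n\rangle$, calls $U$ once, applies another depth-$d$ circuit, and measures each qubit with its own finite POVM. Depth zero means product inputs and product measurements. Each experiment may depend arbitrarily on earlier outcomes and on randomness. There are no further ancillas, and no feed-forward within an experiment.

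For a class $\mathcal U$, let $\mathcal E_d(\mathcal U,T)$ be the infimum of the $\epsilon$ for which some learner, using $T$ depth-$d$ experiments, outputs a unitary of cost at most $\epsilon$ with probability at least $2/3$ for every $U\in\mathcal U$.

Let $\mathcal P_1$ be the set of $3n$ Pauli strings of weight one. Let $\Pi_J$ project onto the span of strings of weight at most $J$, whose elements are said to have *degree* at most $J$. We consider three classes, each restricted to circuits of at most $G$ two-qubit gates.

- **Approximately local unitaries.** $U\in\mathcal L(\alpha,k)$ if $\|(1-\Pi_k)(UPU^\dagger)\|\le\alpha$ for all $P\in\mathcal P_1$. This is the $(\alpha,k)$-locality of Ref. [1].
- **Perturbed shallow circuits.** $U\in\mathcal S(\alpha,d)$ if some unknown depth-$d$ circuit $S$ satisfies $\|UPU^\dagger-SPS^\dagger\|\le\alpha$ for all $P\in\mathcal P_1$.
- **Unitaries with spatial tails** [9]. Let $f:[0,\infty)\to[0,1]$ be non-increasing. Then $U\in\mathcal A(f)$ if, for every operator $O$ on an interval and every integer $\ell\ge0$, the operator $UOU^\dagger$ is within $f(\ell)\|O\|$, in operator norm, of one supported within distance $\ell$ of that interval.

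Throughout, $0<\alpha\le1$, $k\ge1$ and $n\ge4$.

## III. Results

### A. Learning with tails

Pauli shadows reveal the low-degree part of each evolved operator $UPU^\dagger$. Each of the $3n$ unseen tails contributes $O(\alpha^2)$ to the cost. One can do better because the same data reveal the low-degree parts of observables evolved backwards. When $n\alpha^2$ is small, this forces a constant fraction of any undetected discrepancy onto Pauli strings of high weight. Each such string contributes to many tails at once, which limits their total mass.

**Theorem 1** (Power of Pauli shadows with small tails (informal)). *Let $n\alpha^2\le1/24$ and $J\ge k$. Every $U\in\mathcal L(\alpha,k)$ can be learned to cost $\epsilon+3n\alpha^2/J$ from $\widetilde O(81^JnG/\epsilon)$ random product experiments.*

For larger tails we first find a shallow circuit that locally undoes the target. We then estimate global overlaps with an estimator whose variance does not depend on $n$.

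**Theorem 2** (Power of shallow experiments with tails of any size (informal)). *Fix $d$. For every $\alpha$ and $J\ge1$, every $U\in\mathcal S(\alpha,d)$ can be learned to cost $\epsilon+48n\alpha^2/J$ from $\widetilde O\big(G(\alpha^{-2}+2^{O(J)}\epsilon^{-2})\big)$ depth-$d$ experiments.*

Formal statements and proofs are in Appendix B.

### B. The limit set by tails

For each $d$ we construct a reflection $h$ on $O(d+1)$ qubits that visibly changes the outcome distribution of every depth-$d$ experiment with rank-one POVMs. Such an experiment then almost perfectly separates the two branches of
$$e^{\pm i\theta h^{\otimes r}}=\cos\theta\pm i\sin\theta\,h^{\otimes r},$$
and so it loses the sign. We tile the line with these rotations, taking $r$ of order $\log T$ and $\theta$ of order $\alpha$. A single-qubit operator feels one small rotation, while the cost accumulates over about $n/\log T$ of them.

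**Theorem 3** (Limit of shallow experiments (informal)). *For each $d$ there is $K=2^{O(d+1)}$ such that the following holds when $G\ge Kn$, $n\le T\le e^{n/K}$ and $k\le\log T$. There are two unitaries in $\mathcal L(\alpha,k)\cap\mathcal S(\alpha,0)$ for which $T$ adaptive depth-$d$ experiments cannot guarantee cost below*
$$K^{-1}\min\{1,\;n\alpha^2/\log T\}.$$

The argument for Theorem B.3 of Ref. [1] bounds the error of the *local* training loss by $\alpha$. It omits the factor $n$ lost in passing to the Hilbert–Schmidt cost. Theorem 3 shows that no choice of ansatz, loss or training states restores that statement.

Taking $\theta=\pi/4$ also gives a no-go theorem for adaptive learners. At any constant depth, two circuits of linear size and depth require $e^{\Omega(n)}$ calls to reach cost below $1/2$. Appendix C proves both results and combines them with the upper bounds.

**Corollary 4** (Optimal rates). *Fix $d$. There is a constant $K'$ such that the following statements hold for $G\ge K'n$.*

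1. *If $n\alpha^2\le1/24$ and $(2^kG/\alpha)^{K'}\le T\le e^{n/K'}$, then*
$$\mathcal E_d(\mathcal L(\alpha,k),T)=\Theta\big(n\alpha^2/\log T\big).$$
2. *For every $\alpha$, if $(G/\alpha)^{K'}\le T\le e^{n/K'}$, then*
$$\mathcal E_d(\mathcal S(\alpha,d),T)=\Theta\big(\min\{1,\,n\alpha^2/\log T\}\big).$$
3. *Let $G=\mathrm{poly}(n)$, and fix $f$ and $0<\epsilon<1/K'$. Polynomially many depth-$d$ experiments learn $\mathcal A(f)$ to cost $\epsilon$ if and only if $f(\ell)=e^{-\Omega(\ell)}$. For $f(\ell)=(1+\ell)^{-s}$ with $s>0$, the optimal number of experiments is $\exp\Theta(n^{1/(2s+1)})$.*

## IV. Discussion

In one dimension, the shallow-measurement guarantee of Ref. [1] extends to exponential tails and no further. For polynomial-size targets in $\mathcal S(\alpha,d)$, polynomially many depth-$d$ experiments give vanishing cost exactly when $\alpha=o(\sqrt{\log n/n})$. For $\mathcal L(\alpha,k)$ with $k=O(\log n)$, we locate the critical tail only between $n^{-1/2}$ and $\sqrt{\log n/n}$, up to constants. Removing the condition $n\alpha^2\le1/24$ from Theorem 1 would close this window.

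The restrictions on the learner matter. At logarithmic depth, the shadows of Ref. [10] estimate the fidelities needed by the deep-measurement protocol. Feed-forward within a shot discriminates any two pure states optimally [11], so a two-point argument such as ours cannot cover it. In particular, we make no claim about the larger class of all POVMs with product elements, which the wording of Theorem C.1 in Ref. [1] admits.

Finally, our algorithms search a covering net and are not computationally efficient. Our hard instances are generated by many-body interactions, so they give no lower bound for two-body Hamiltonians.

---

# Supplementary Material

## Appendix A: Preliminaries

Write $X=\sum_Q\hat X_QQ$ in the Pauli basis, and let $|Q|$ denote the weight. For $W=V^\dagger U$ we have $C(U,V)=\sum_{Q\ne1}|\hat W_Q|^2$.

A string $Q$ anticommutes with exactly $2|Q|$ elements $P\in\mathcal P_1$. For these, $[P,Q]=2PQ$ has the same support as $Q$. Hence
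$$\sum_{P\in\mathcal P_1}\|[P,X]\|_2^2=8\sum_Q|Q|\,|\hat X_Q|^2,\qquad \Pi_J[P,X]=[P,\Pi_JX].\tag{A1}$$

We use three standard facts.

*Covering nets* [1, 12]. Any set $\mathcal U$ of $G$-gate unitaries contains a $\zeta$-net $\mathcal N$ in operator norm with $\log|\mathcal N|=O(G\log(nG/\zeta))$.

*Median of means* [2]. Suppose each of $L\ge2$ real functions of a sample has second moment at most $\sigma^2$, where $\sigma\ge\zeta$. Then $O(\sigma^2\zeta^{-2}\log L)$ independent samples estimate all their means to within $\zeta$, with probability at least $0.9$.

*Concentration* [13]. If $F:U(N)\to\mathbb R$ is $\lambda$-Lipschitz in the unnormalized Frobenius norm, then under Haar measure
$$\Pr[F\le\mathbb EF-t]\le e^{-(N-2)t^2/(24\lambda^2)}.$$

## Appendix B: The power of shallow experiments

### 1. Pauli shadows

In a *Pauli-shadow round* we prepare a uniformly random product $\psi$ of single-qubit stabilizer states, apply $U$, and measure each qubit in a uniformly random Pauli basis. We record the outcome as a product stabilizer state $\phi$. Define the pseudometric
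$$\Delta_J(U,V)=\max\big|\tau(OUXU^\dagger)-\tau(OVXV^\dagger)\big|,$$
where the maximum is over Hermitian $X,O$ of degree at most $J$ with $\|X\|_2,\|O\|_2\le1$. Note that $\Delta_J(U,V)\le2\|U-V\|$.

**Lemma 1** (Matching the low-degree data). *Let $\mathcal U$ be a set of $G$-gate unitaries and let $0<\eta\le1$. For any $U\in\mathcal U$, one can use $O(81^J\eta^{-2}G\log(nG/\eta))$ Pauli-shadow rounds to find $V\in\mathcal U$ with $\Delta_J(U,V)\le\eta$, with probability at least $0.9$.*

*Proof.* Put $\tilde X(\psi)=\sum_Q3^{|Q|}\hat X_Q\langle\psi|Q|\psi\rangle$. Checking on one qubit and taking tensor products gives
$$\mathbb E\big[\tilde X(\psi)|\psi\rangle\langle\psi|\big]=2^{-n}X,\qquad \mathbb E\big[\tilde O(\phi)\mid\psi\big]=\langle\psi|U^\dagger OU|\psi\rangle .$$
So $\tilde X(\psi)\tilde O(\phi)$ has mean $\tau(OUXU^\dagger)$.

We bound its second moment by the usual Bonami induction [14]. Set $\xi_{i,P}=\sqrt3\langle\psi_i|P|\psi_i\rangle$. At each site exactly one of the three variables is nonzero, and it equals $\pm\sqrt3$. Monomials with at most one variable per site are orthonormal, so $\mathbb E\tilde X^2\le3^J$.

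We claim that $\mathbb Eg^4\le9^J(\mathbb Eg^2)^2$ for every real combination $g$ of such monomials of degree at most $J$. Induct on $n$ and write $g=g_0+\sum_P\xi_{n,P}g_P$. Put $a=\mathbb Eg_0^2$ and $a'=\sum_P\mathbb Eg_P^2$. Each $g_P$ has degree at most $J-1$, so Cauchy–Schwarz gives
$$\mathbb Eg^4=\mathbb Eg_0^4+6\sum_P\mathbb Eg_0^2g_P^2+3\sum_P\mathbb Eg_P^4\le9^J\big(a^2+2aa'+\tfrac13a'^2\big)\le 9^J(a+a')^2 .$$

The average output state is maximally mixed, so $\phi$, like $\psi$, is uniformly distributed. Therefore $\mathbb E[\tilde X^2\tilde O^2]\le(\mathbb E\tilde X^4\,\mathbb E\tilde O^4)^{1/2}\le81^J$.

Let $\zeta=\eta/8$ and take a $\zeta$-net $\mathcal N\subseteq\mathcal U$. For each pair in $\mathcal N$, choose a test $(X,O)$ attaining its $\Delta_J$. Estimate all these tests on $U$ to within $\zeta$. Output any $V\in\mathcal N$ that agrees with every estimate to within $3\zeta$.

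The net point $U'$ nearest to $U$ qualifies. The test for the pair $(U',V)$ gives $\Delta_J(U',V)\le6\zeta$, and so $\Delta_J(U,V)\le8\zeta$. ∎

**Lemma 2** (Low-degree data control the cost). *Write $\Delta=\Delta_J(U,V)$.*

*(a) If $U,V\in\mathcal L(\alpha,k)$ and $J\ge k$, then $C(U,V)\le\frac38n\Delta^2+\frac32n\alpha^2$.*

*(b) If in addition $n\alpha^2\le1/24$, then $C(U,V)\le15n\Delta^2+3n\alpha^2/J$.*

*(c) If $U,V\in\mathcal A(f)$ and $J=3\ell$ for an integer $\ell\ge1$, then $C(U,V)\le\frac12\lceil n/\ell\rceil\big(\Delta^2+4f(\ell)^2\big)$.*

*Proof.* Let $W=V^\dagger U$, $W_0=W-\tau(W)$ and $v=C(U,V)=\|W_0\|_2^2$.

(a) Fix $P\in\mathcal P_1$. Write $VPV^\dagger=O+\chi$ and $UPU^\dagger=O'+\chi'$, where $O,O'$ are the parts of degree at most $k$. Then $\|O\|_2\le1$, $\|O-O'\|_2\le\Delta$ and $\|\chi\|,\|\chi'\|\le\alpha$. Set
$$\omega=W^\dagger PW-P=U^\dagger(O-O')U+U^\dagger(\chi-\chi')U.\tag{B1}$$
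The two terms are orthogonal, and $[P,W]=W\omega$. Thus (A1) gives
$$8\sum_Q|Q|\,|\hat W_Q|^2\le3n(\Delta^2+4\alpha^2),\tag{B2}$$
which proves (a).

(b) We use a second expression for $\omega$. With $E=V^\dagger\chi V$ we have $P=V^\dagger OV+E$, so
$$\omega=(U^\dagger OU-V^\dagger OV)+W^\dagger[E,W_0].$$
By the definition of $\Delta$, the projection under $\Pi_J$ of the first term has 2-norm at most $\Delta$. Hence $\|\Pi_J\omega\|_2\le\Delta+2\alpha\sqrt v$.

From (B1) and $\|W_0\|\le2$ we also get $\|W_0\omega\|_2\le2\Delta+2\alpha\sqrt v$. Since $[P,W]=\tau(W)\omega+W_0\omega$,
$$\|\Pi_J[P,W]\|_2\le3\Delta+4\alpha\sqrt v .$$
Squaring, summing over $P$ and using (A1) gives
$$\sum_{1\le|Q|\le J}|\hat W_Q|^2\le\tfrac{27}4n\Delta^2+12n\alpha^2v .$$
By (B2), the strings with $|Q|>J$ contribute at most $\frac38n\Delta^2+\frac{3n\alpha^2}{2J}$. Adding the two bounds and using $12n\alpha^2\le\frac12$ proves (b).

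(c) Partition the line into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. Let $Q$ be a Pauli string on one interval. Both $UQU^\dagger$ and $VQV^\dagger$ are within $f(\ell)$, in 2-norm, of operators of degree at most $3\ell$. Therefore
$$\|[Q,W]\|_2^2=\|UQU^\dagger-VQV^\dagger\|_2^2\le\Delta^2+4f(\ell)^2 .$$
Averaged over all strings $Q$ on the interval, the left side equals twice the mass of $W$ on strings that act nontrivially there. Summing over the intervals proves (c). ∎

Taking $\eta^2=\epsilon/(15n)$ in Lemma 1 gives the formal version of Theorem 1.

**Theorem S1** (Learning with Pauli shadows). *Let $0<\epsilon<1$. With probability at least $0.9$, a total of $O(81^JnG\epsilon^{-1}\log(nG/\epsilon))$ Pauli-shadow rounds achieve cost at most:*

- *$\epsilon+\frac32n\alpha^2$ on $\mathcal L(\alpha,k)$, if $J\ge k$;*
- *$\epsilon+3n\alpha^2/J$ on $\mathcal L(\alpha,k)$, if $J\ge k$ and $n\alpha^2\le1/24$;*
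- *$\epsilon+2\lceil n/\ell\rceil f(\ell)^2$ on $\mathcal A(f)$, if $J=3\ell$ for an integer $\ell\ge1$.*

### 2. Tails of any size

A *biased round* has the same input as a Pauli-shadow round. Each qubit is then measured in its preparation basis with probability $9/10$, and in each other Pauli basis with probability $1/20$.

Flammia and O'Donnell [15] estimate the diagonal quantities $|\hat W_Q|^2$ by giving each observed flip a negative weight. The next lemma extends that idea to coherent combinations of low-weight strings.

**Lemma 3** (Overlap estimation with variance independent of $n$). *There is an absolute constant $K_0$ with the following property. For every $X$ of degree at most $J$ with $\|X\|_2\le1$, there is a function $Y$ of the record of one biased round such that, for every unitary target $W$,*
$$\mathbb EY=|\langle X,W\rangle|^2,\qquad\mathbb E|Y|^2\le K_0^J .$$

*Proof.* **The estimator.** Label the single-qubit Paulis by $\sigma_a$, $a\in\{0,1,2,3\}$, with $\sigma_0=1$. For a single-site record $x=(\psi,\phi)$, let $p(x)$ be the probability of choosing that input and measurement basis. Define the $4\times4$ matrix
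$$M_x(a,a')=p(x)\,\overline{\langle\phi|\sigma_a|\psi\rangle}\,\langle\phi|\sigma_{a'}|\psi\rangle .$$
These matrices form a POVM on $\mathbb C^4$. The full record has probability $\langle\hat W|\bigotimes_iM_{x_i}|\hat W\rangle$, where $\hat W$ is the unit vector of Pauli coefficients.

Up to a change of basis and positive factors, the $M_x$ are the 36 projectors onto $\phi\otimes\bar\psi$. They therefore span all $4\times4$ matrices. For each pair $\nu=(a,a')$, fix a function $e_\nu$ with $\sum_xe_\nu(x)M_x=|a\rangle\langle a'|$.

We abbreviate the pair $(0,0)$ by $0$, and make a specific choice of $e_0$. Call $x$ a *flip* if $\phi\perp\psi$. Then
$$\sum_{\text{flips}}M_x=\tfrac9{10}\,\mathrm{diag}\big(0,\tfrac23,\tfrac23,\tfrac23\big).$$
Let $e_0=-\frac23$ on flips and $e_0=1$ otherwise. This gives
$$\sum_xe_0(x)M_x=|0\rangle\langle0|,\qquad\sum_xe_0(x)^2M_x=\mathrm{diag}\big(1,\tfrac23,\tfrac23,\tfrac23\big).\tag{B3}$$
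Define
$$Y=\sum_{Q,Q'}\hat X_Q\overline{\hat X_{Q'}}\prod_ie_{(Q_i,Q_i')}(x_i).$$
The product has mean $\overline{\hat W_Q}\hat W_{Q'}$, so $\mathbb EY=|\langle X,W\rangle|^2$.

**A single-site inequality.** Let
$$\Lambda(a,a',\nu,\nu')=\Big|\sum_xM_x(a,a')\,\overline{e_\nu(x)}\,e_{\nu'}(x)\Big|,$$
and let $\kappa=1/(12\sum\Lambda)$, where the sum is over all entries. Let $\Lambda_\kappa$ be $\Lambda$ multiplied by one factor of $\kappa$ for each of $\nu,\nu'$ that is nonzero. We claim that the four-linear form with coefficients $\Lambda_\kappa$ is at most $1$ on nonnegative unit vectors $z^1,\dots,z^4$.

Put $t_j=\sqrt{1-(z^j_0)^2}$ and $t^2=\sum_jt_j^2$. By (B3), the entries with $\nu=\nu'=0$ contribute at most
$$\big(z_0^1z_0^2+\tfrac23t_1t_2\big)z_0^3z_0^4\le\Big(1-\frac{t_1^2+t_2^2}6\Big)\Big(1-\frac{t_3^2+t_4^2}2\Big)\le1-\frac{t^2}{12}.$$
The last step bounds a product of two numbers in $[0,1]$ by their average.

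Since $M_x(0,0)$ vanishes on flips, for $\nu\ne0$ we have
$$\Lambda(0,0,\nu,0)=\Lambda(0,0,0,\nu)=\Big|\sum_xM_x(0,0)e_\nu(x)\Big|=0 .$$
Every remaining entry therefore has at least two nonzero indices and at least one factor $\kappa$. Together these entries contribute at most $\kappa t^2\sum\Lambda=t^2/12$. This proves the claim.

**Tensorization.** The same bound holds for $\Lambda_\kappa^{\otimes n}$, by the standard argument for nonnegative tensors [16]. Fix the four indices at the first site and bound the corresponding slices by induction. Then apply the claim to the four vectors of slice norms.

Now expand $\mathbb E|Y|^2$ and take absolute values term by term. The result is $\Lambda_\kappa^{\otimes n}$ evaluated on two copies of the vector $(|\hat W_Q|)_Q$ and two copies of
$$\big(\kappa^{-|\mathrm{supp}\,Q\,\cup\,\mathrm{supp}\,Q'|}\,|\hat X_Q\hat X_{Q'}|\big)_{Q,Q'} .$$
The latter vector has norm at most $\kappa^{-2J}$. So $K_0=\kappa^{-4}$ suffices. ∎

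**Theorem S2** (Learning perturbed shallow circuits). *Let $J\ge1$ and $0<\epsilon<1$. With probability at least $0.8$, one can learn any $U\in\mathcal S(\alpha,d)$ to cost $\epsilon+48n\alpha^2/J$ using*
$$O\Big(\big(81^{2d+1}\alpha^{-2}+K_0^J\epsilon^{-2}\big)\,G\log\frac{nG}{\alpha\epsilon}\Big)$$
*depth-$d$ experiments.*

*Proof.* Use Lemma 1 to find $V_1\in\mathcal S(\alpha,d)$ with $\Delta_{2d+1}(U,V_1)\le\alpha$. Let $S$ be a depth-$d$ circuit witnessing that $V_1$ is in the class.

For every member of the class, the part of an evolved $P\in\mathcal P_1$ above degree $2d+1$ has 2-norm at most $\alpha$. Hence $\|UPU^\dagger-V_1PV_1^\dagger\|_2\le3\alpha$. The unitary $W=S^\dagger U$ then satisfies $\|[P,W]\|_2\le4\alpha$, and (A1) gives
$$\|(1-\Pi_J)W\|_2^2\le\beta:=6n\alpha^2/J .$$

A biased round on $W$ is a depth-$d$ experiment on $U$. Let $\zeta=\epsilon/16$, and assume $\beta+\zeta\le1$, since otherwise there is nothing to prove. For each $V$ in a $\zeta$-net of the class, put $X_V=\Pi_J(S^\dagger V)$. Estimate every $|\langle X_V,W\rangle|^2$ to within $\zeta$, using the real part of the estimator in Lemma 3. Output the $V$ with the largest estimate.

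The net point nearest to $U$ has overlap at least $1-\beta-\zeta$ in absolute value. The output therefore has $|\langle X_V,W\rangle|^2\ge1-\beta'$, where $\beta'=2\beta+4\zeta$. This also gives
$$\|(1-\Pi_J)(S^\dagger V)\|_2^2=1-\|X_V\|_2^2\le\beta' .$$
Hence $|\tau(V^\dagger U)|\ge1-\beta'-\sqrt{\beta\beta'}\ge1-2\beta'$, and $C(U,V)\le4\beta'=48n\alpha^2/J+\epsilon$. ∎

## Appendix C: Shallow experiments fail on small tails

### 1. Warm-up: GHZ-like unitaries do not resist adaptivity

Each target in the proof of Theorem C.1 of Ref. [1] has the form $De^{i\pi Q/4}$. Here $D$ is a product of single-qubit Cliffords and $Q$ is a signed Pauli string of weight $n$. For $n\ge5$, these targets can be learned exactly from $O(\log n)$ product experiments, as follows.

A string $P$ of weight at most two is mapped to $DPD^\dagger$ if it commutes with $Q$, and to a string of weight at least $n-2$ otherwise. The transfer-matrix entries between strings of weight at most two lie in $\{0,\pm1\}$. So $O(\log n)$ Pauli-shadow rounds determine all of them with high probability.

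The weight-one entries reveal each $Q_i$ and its image under $D$. The weight-two entries reveal the images of the other single-qubit Paulis up to one common sign. This determines $D$ up to a phase and right multiplication by $Q$. Since $Qe^{i\pi Q/4}\propto e^{-i\pi Q/4}$, only the two candidates $De^{\pm i\pi Q/4}$ remain.

Finally, prepare each qubit $i\ge2$ in an eigenstate of $Q_i$, and qubit 1 in an eigenstate of a Pauli other than $Q_1$. The two candidates leave qubit 1 in orthogonal states, so one more call decides between them.

In the argument of Ref. [1], the set of Clifford frames that hide the sign depends on the measurement history, while the last step needs one frame that works for all histories. We avoid this by fixing a pair that defeats every experiment.

### 2. General case

We may assume that each single-qubit POVM has four elements of rank at most one. To see this, first split the elements of a POVM into rank-one pieces. Any five pieces are linearly dependent, so a POVM with more than four is a mixture of POVMs with fewer. Mixing and classical post-processing cannot increase total variation distance (TV).

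Let $q>2d$. A *shallow marginal* is the reduced state, on $q$ consecutive qubits, of a state prepared by a depth-$d$ circuit. Given a depth-$d$ measurement, keep only the outcomes of the central $q-2d$ qubits of such an interval. By the light-cone bound this defines a POVM on the interval, which we call an *interior measurement*.

Put $R=16^d$. A shallow marginal has rank at most $R$, because at most $2d$ gates cross the ends of the interval and each has operator Schmidt rank at most four. Each element of an interior measurement has rank at most $2^{2d}\le R$.

**Lemma 4** (A gate that every shallow experiment detects). *Let $\delta=1/(768R^4)$. There are $q=O(d+1)$ with $q>2d$, and a $q$-qubit unitary $u$, with the following property. For all shallow marginals $\rho,\rho'$ and every interior measurement $M$, the outcome distributions of $M$ on $u\rho u^\dagger$ and on $\rho'$ have $\mathrm{TV}\ge\delta$.*

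*Proof.* Let $N=2^q\ge2R$ and let $u$ be Haar random. Fix a triple $(\rho,\rho',M)$ and set
$$F(u)=\sum_x\big|\mathrm{Tr}[M_x(u\rho u^\dagger-\rho')]\big| .$$

For $M_x\ne0$, put $\bar M=M_x/\mathrm{Tr}M_x$ and $\xi=N\,\mathrm{Tr}[\bar Mu\rho u^\dagger]$. The Haar second-moment formula and the rank bounds give
$$\mathrm{Var}\,\xi=\frac{N^2}{N^2-1}\Big(\mathrm{Tr}\bar M^2-\frac1N\Big)\Big(\mathrm{Tr}\rho^2-\frac1N\Big)\ge\frac1{4R^2}.$$
Moreover, $\xi$ is a convex combination of variables $N|\langle y|u|z\rangle|^2$ with unit vectors $y,z$. Each of these has third moment at most $6$, so $\mathbb E\xi^3\le6$.

Let $\xi'$ be an independent copy of $\xi$ and put $Y=|\xi-\xi'|$. Then $\mathbb EY^2\ge1/(2R^2)$ and $\mathbb EY^3\le12$. For every constant $t$, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E|\xi-t|\ge\frac{\mathbb EY}2\ge\frac{(\mathbb EY^2)^2}{2\,\mathbb EY^3}\ge\mu:=\frac1{96R^4}.$$
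The weights $\mathrm{Tr}M_x/N$ sum to one, so $\mathbb EF\ge\mu$. As $F$ is 2-Lipschitz, concentration gives
$$\Pr[F\le\mu/2]\le e^{-(N-2)\mu^2/384}.\tag{C1}$$

A triple is specified by the $n_0=O(q(d+1))$ gates and POVM isometries in its light cones. Each is a matrix of size at most $4\times4$, and there are $2^{O(n_0)}$ possible layouts. Changing each matrix by $\zeta$ in operator norm changes $F(u)$ by $O(n_0\zeta)$, uniformly in $u$. Hence some set of $\exp O(n_0\log(n_0/\mu))$ admissible triples approximates $F$, for every triple and every $u$, to within $\mu/4$.

Take $q=C_0(d+1)$ with $C_0$ a large absolute integer. The logarithm of the size of this set is polynomial in $q$, while the exponent in (C1) has magnitude $2^{q-32d-O(1)}$. By a union bound, some $u$ has $F(u)\ge\mu/4$ for every triple. Since $\mathrm{TV}=F/2$, this proves the lemma. ∎

A *cell* consists of $b=2q+1$ consecutive qubits: an interval $A$ of length $q$, an interval $B$ of length $q$, and one further qubit. On a cell define
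$$h=\big[(u\otimes1)\,\mathrm{SWAP}_{AB}\,(u^\dagger\otimes1)\big]\otimes Z .$$
This operator is Hermitian, unitary and traceless. It moves the contents of $B$ into $A$ and applies $u$ to them.

A *block* consists of $r$ consecutive cells and has length $w=rb$. Let $H=h^{\otimes r}$. For $mw\le n$ and $0\le\theta\le\pi/4$, define
$$U_\pm=\big(e^{\pm i\theta H}\big)^{\otimes m}\otimes1 .\tag{C2}$$

Since $h$ is a traceless reflection, $h=gZ^{\otimes b}g^\dagger$ for some $b$-qubit unitary $g$. Each factor in (C2) is thus $e^{\pm i\theta Z^{\otimes w}}$, which CNOT ladders implement, conjugated by $g^{\otimes r}$. So $U_\pm$ have nearest-neighbour circuits of size $2^{O(d+1)}n$ and depth $O(w)+2^{O(d+1)}$.

**Lemma 5** (Hiding the sign). *Let $\gamma=\delta^2/2$. In every depth-$d$ experiment, the outcome distributions under $U_+$ and $U_-$ have $\mathrm{TV}\le me^{-\gamma r}$.*

*Proof.* Change the signs one block at a time. It suffices to bound each step by $e^{-\gamma r}$.

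Fix a block, and let $|\varphi\rangle$ be the input state after the rotations on all other blocks have been applied. These rotations do not change the marginal on the fixed block. Let $\{M_x\}$ be the full measurement, and put
$$p(x)=\langle\varphi|M_x|\varphi\rangle,\qquad p'(x)=\langle\varphi|HM_xH|\varphi\rangle .$$
The outcome probabilities of $e^{\pm i\theta H}|\varphi\rangle$ differ by $i\sin2\theta\,\langle\varphi|[M_x,H]|\varphi\rangle$. By Cauchy–Schwarz, their total variation distance is at most
$$\sum_x|\langle\varphi|M_xH|\varphi\rangle|\le\sum_x\sqrt{p(x)p'(x)} .\tag{C3}$$

The right side cannot decrease when outcomes are discarded. Keep only the interior measurements on the intervals $A_1,\dots,A_r$ of the block. These intervals are more than $2d$ sites apart, so their light cones in the preparation circuit are disjoint. Their joint marginal in $\varphi$ is therefore a product $\bigotimes_j\rho_j'$ of shallow marginals.

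Likewise, the joint marginal on $B_1,\dots,B_r$ is a product $\bigotimes_j\rho_j$. In the state $H|\varphi\rangle$, the marginal on the $A_j$ is then $\bigotimes_ju\rho_ju^\dagger$.

Both retained distributions are thus products of $r$ factors. By Lemma 4, corresponding factors have $\mathrm{TV}\ge\delta$. The overlap $\sum\sqrt{pp'}$ is multiplicative and is at most $\sqrt{1-\mathrm{TV}^2}$ for each factor. Hence (C3) is at most $(1-\delta^2)^{r/2}\le e^{-\gamma r}$. ∎

The next theorem is the formal version of Theorem 3.

**Theorem S3** (Lower bounds for adaptive shallow experiments). *For each $d\ge0$ there is $K=2^{O(d+1)}$ with the following property. If $G\ge Kn$ and $n\le T\le e^{n/K}$, then each statement below holds for some pair $\mathcal U=\{U_+,U_-\}$ of $G$-gate circuits of depth $O(n)$.*

*(a) For given $\alpha$ and $k\le\log T$, we have $\mathcal U\subseteq\mathcal L(\alpha,k)\cap\mathcal S(\alpha,0)$ and*
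$$\mathcal E_d(\mathcal U,T)\ge K^{-1}\min\{1,\;n\alpha^2/\log T\}.$$

*(b) For given $f$, we have $\mathcal U\subseteq\mathcal A(f)$ and*
$$\mathcal E_d(\mathcal U,T)\ge K^{-1}\min\{1,\;nf(K\log T)^2/\log T\}.$$

*(c) $\mathcal E_d(\mathcal U,T)\ge1/2$.*

*Proof.* Use (C2) with $r=\lceil3\gamma^{-1}\log T\rceil$ and $m=\lfloor n/w\rfloor$. For a large enough $K=2^{O(d+1)}$ we have $w\le K\log T\le n$. Hence $m\ge n/(2w)$, and the size and depth bounds hold.

**Reduction.** Couple the runs of a learner on $U_+$ and $U_-$. While the histories agree, the learner chooses the same experiment in both runs. By Lemma 5, the transcripts differ with probability at most $Tme^{-\gamma r}\le1/T<1/3$.

For unit vectors $y,z_+,z_-$ one has $|\langle y,z_+\rangle|^2+|\langle y,z_-\rangle|^2\le1+|\langle z_+,z_-\rangle|$. Since $\tau(U_-^\dagger U_+)=\cos^m2\theta$, every unitary $V$ satisfies
$$C(U_+,V)+C(U_-,V)\ge1-\cos^m2\theta .$$
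A learner that achieves less than half of the right side, with probability at least $2/3$ on both targets, would distinguish the transcripts with advantage at least $1/3$. Therefore
$$\mathcal E_d(\mathcal U,T)\ge\tfrac12(1-\cos^m2\theta)\ge\tfrac12\big(1-e^{-2m\sin^2\theta}\big)\ge\tfrac14\min\Big\{1,\frac{n\sin^2\theta}{w}\Big\}.\tag{C4}$$
Taking $\theta=\pi/4$ in the first inequality proves (c).

**Operator tails.** For (a), take $\sin\theta=2^{-b}\alpha$. A Pauli $P\in\mathcal P_1$ outside the blocks is unchanged by $U_\pm$. Inside a block,
$$\|U_\pm PU_\pm^\dagger-P\|=\sin\theta\,\|[H,P]\|\le\alpha,$$
so $U_\pm\in\mathcal S(\alpha,0)$. Furthermore,
$$U_\pm PU_\pm^\dagger=\cos^2\theta\,P\pm i\sin\theta\cos\theta\,[H,P]+\sin^2\theta\,hPh,$$
where $h$ acts on the cell containing $P$.

The operator $[H,P]$ is a tensor product of $r>k$ traceless factors, so $\Pi_k$ annihilates it. The operator $(1-\Pi_k)(hPh)$ acts on $b$ qubits and has 2-norm at most one, so its operator norm is at most $2^{b/2}$. The tail therefore has norm at most $2\sin\theta+2^{b/2}\sin^2\theta\le\alpha$. Thus $U_\pm\in\mathcal L(\alpha,k)$, and (C4) proves (a).

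**Spatial tails.** For (b), take $\sin\theta=f(w)/4$, and let $O$ act on an interval. Then $U_\pm OU_\pm^\dagger$ is supported within distance $w$ of the interval, which handles $\ell\ge w$.

At most two blocks straddle the ends of the interval. Omitting their rotations gives an operator supported on the interval itself, and changes $U_\pm OU_\pm^\dagger$ by at most $4\sin\theta\,\|O\|=f(w)\|O\|$. This handles $\ell<w$. So $U_\pm\in\mathcal A(f)$, and (C4) together with $f(w)\ge f(K\log T)$ proves (b). ∎

### 3. Matching the bounds

*Proof of Corollary 4.* Take $K'\ge K$ large. The lower bounds in items 1 and 2 follow from Theorem S3(a), since $\mathcal S(\alpha,0)\subseteq\mathcal S(\alpha,d)$. For item 2 we use $k=1$.

For the upper bounds, apply Theorems S1 and S2 with $\epsilon=T^{-1/4}$ and $J=\lfloor c\log T\rfloor$, where $c$ is a small absolute constant. The assumed lower bounds on $T$ ensure that $J\ge k$, that at most $T$ calls are used, and that $\epsilon\le n\alpha^2/\log T$.

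For item 3, Theorem S1 reaches cost $\epsilon$ with $2^{O(\ell)}\mathrm{poly}(n)$ calls as soon as $\lceil n/\ell\rceil f(\ell)^2\le\epsilon/4$. This holds with $\ell=O(\log n)$ for exponential tails, and with $\ell=O(n^{1/(2s+1)})$ for power-law tails.

Conversely, suppose $T$ calls reach cost $\epsilon<1/K$, and assume without loss of generality that $T\ge n$. By Theorem S3(b), either $T>e^{n/K}$ or
$$nf(K\log T)^2<\log T .$$
For power-law tails this gives $\log T=\Omega(n^{1/(2s+1)})$. If $T=n^a$ suffices for all large $n$, it gives $f(Ka\log n)^2<a\log n/n$. Since $f$ is non-increasing, it then decays exponentially. ∎
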